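\documentclass[10pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp exponents for the particle approximation of\\ monotone first-order mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

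\begin{document}
\maketitle

\begin{abstract}
We study how fast particle methods can converge for first-order Mean Field Games in dimension $d\ge2$, when the spatial gradients of the couplings are only $\W$-Lipschitz in the measure. For displacement monotone games, M\'esz\'aros and Osborne obtained the rate $N^{-1/d}+\tau$ with $N$ particles and time-step $\tau$. We show that the exponent $1/d$ cannot be improved in that class. In contrast, we prove that Lasry--Lions monotonicity forces a law of large numbers with a dimension-free exponent, without any differentiability in the measure. We apply it to Lasry--Lions monotone games with separable Hamiltonians, $C^{1,1}$ costs that are Lipschitz in the state, and a bounded, compactly supported initial density. The horizon is arbitrary and the value function may have shocks. We bound the root mean square error in the trajectories, in the initial value function, and in the distribution obtained by best response to the particles. Stratified initial data give the rate $N^{-1/2-1/(2d)}+\tau$, and no sampling rule chosen independently of the costs gives a better exponent for this scheme. An adaptive iteration that solves $O(N\log N)$ single-agent control problems exactly attains $N^{-1/2-1/d}+\tau$, and no randomized particle algorithm that probes the costs at $N$ points has a better exponent. The constants in the upper bounds are polynomial in $d$.
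\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The theory of Mean Field Games (MFGs), due to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, describes equilibria among infinitely many small agents. For deterministic dynamics and separable costs, the value function $u$ and the distribution $\rho$ of the agents are linked by
\begin{equation}\label{mfg}
\left\{\begin{array}{ll}
-\partial_tu+H_0(x,-D_xu)=f(x,\rho), &\text{in }(0,T)\times\R^d,\\[2pt]
\partial_t\rho+D_x\cdot\big(\rho D_pH_0(x,-D_xu)\big)=0, &\text{in }(0,T)\times\R^d,\\[2pt]
u(T,x)=g(x,\rho(T)),\quad \rho(0)=\rho_0, &\text{in }\R^d.
\end{array}\right.
\end{equation}
A particle method replaces $\rho_0$ by a measure with $N$ atoms and computes an equilibrium of the resulting game.

M\'esz\'aros--Osborne \cite{MO} analyzed such a method for displacement monotone games, including non-separable ones. Their regularity hypothesis in the measure variable is that the gradients of the data are Lipschitz for the Wasserstein distance $\W$. With quantized initial data they obtain an error of order $N^{-1/d}+\tau$, and their experiments display the deterioration of this rate with $d$.

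An $N$-point measure cannot approximate a density faster than $N^{-1/d}$. However, the particles can also serve as an environment, against which an agent starting anywhere computes her optimal trajectory. The error in these trajectories meets no such obstruction. In this paper we determine its decay. The answer depends on which of the two classical monotonicity conditions holds.

\medskip
{\bf Earlier work.}
\medskip

\emph{Approximation of first-order MFGs.} Displacement monotonicity makes the individual control problem convex and the value function $C^{1,1}$ \cite{MM}. Lasry--Lions (LL) monotonicity does neither: $D_xu$ may jump, and an atom of the population may split. Convergent schemes in this setting are given in \cite{CS,HS} and, more recently, in \cite{CCS,GMS}. Limits of deterministic $N$-player games are identified in \cite{FS}. These results rest on compactness and give no rates. For potential games, Liu--Pfeiffer \cite{LP} bound the error of a Lagrangian discretization in terms of the $\W$-distance between $\rho_0$ and its $N$-point approximation. Iterative solvers include fictitious play \cite{CH,HS,Mey2}, conditional gradient methods, which can converge linearly for second-order potential games \cite{LaP}, and extragradient methods \cite{Mey1}.

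\emph{Dimension-free rates.} The error made by evaluating a functional at an empirical measure is usually freed from the dimension through derivatives in the measure variable, see \cite{CDLL,CST,AL}. Arnese--Lacker \cite{AL} use a $\W$-distance to show that Lipschitz continuity is not enough.

\medskip
{\bf Contributions.}
\medskip

Our first result, Theorem \ref{thm:lln}, is that LL-monotonicity can take the place of differentiability. If $f$ is LL-monotone and $D_xf$ is $\W$-Lipschitz, then, for the empirical measure $\hat\mu$ of $N$ independent draws from a compactly supported $\mu$, the difference $f(\cdot,\hat\mu)-f(\cdot,\mu)$ is locally of order $N^{-1/2}$ up to an additive constant. The estimate also captures the gain produced by stratified sampling.

We then consider LL-monotone games whose costs are $C^{1,1}$ and Lipschitz in the state. The measure $\rho_0$ is compactly supported, and has a bounded density unless the costs are convex. We need neither strict monotonicity nor a potential. For $d\ge2$, the worst-case root mean square error due to the particles has the following order.
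\begin{center}
\begin{tabular}{llll}
class and method & rate & upper bound & lower bound\\ \hline
\rule{0pt}{12pt}displacement monotone & $N^{-1/d}$ & \cite{MO} & Theorem \ref{thm:lower}(c)\\
LL-monotone, fixed sampling rule & $N^{-1/2-1/(2d)}$ & Theorem \ref{thm:scheme} & Theorem \ref{thm:lower}(b)\\
LL-monotone, adaptive sampling & $N^{-1/2-1/d}$ & Theorem \ref{thm:alg} & Theorem \ref{thm:lower}(a)
\end{tabular}
\end{center}
Time discretization adds $O(\tau)$ in each row. The second row concerns the scheme of \cite{MO}, with stationarity of the trajectories strengthened to global optimality. The third is attained by an explicit algorithm in $O(\log N)$ iterations, so the two bounds in that row match up to a logarithmic factor in the work. The loss in the second row is caused by shocks. The algorithm avoids it by detecting them and placing more particles there. Accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-2d/(d+2)})$ particles under LL-monotonicity, while displacement monotone games of the same regularity may need $c\,\varepsilon^{-d}$.

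The upper bounds do not cover the non-separable Hamiltonians of \cite{MO}, and their constants are not uniform in $T$. We count single-agent control problems and assume that each is solved exactly. Without convexity these are global optimization problems, whose cost we do not analyze.

\medskip
{\bf Outline.}
\medskip

Sections \ref{sec:setting} and \ref{sec:discrete} describe the continuous and discrete problems, and Section \ref{sec:main} states the results. The law of large numbers is proved in Section \ref{sec:lln} and is transferred to optimal trajectories in Section \ref{sec:stab}. Section \ref{sec:conv} contains the proofs of the error bounds, and Section \ref{sec:lower} those of the lower bounds. Elementary facts on the action are checked in Appendix \ref{app}.

\section{Setting and the Continuous Game}\label{sec:setting}

\subsection*{Notation.}
Throughout, $d\ge2$, $T>0$ and $Q:=[0,1]^d$. We write $\cP(E)$ for the Borel probability measures on $E$, $\cP_1(\R^d)$ for those on $\R^d$ with finite first moment, and $\ip{\phi}{\mu}:=\int\phi\dd\mu$. The space $\HH:=H^1(0,T;\R^d)$ carries the norm $\|\gamma\|^2:=|\gamma(0)|^2+\int_0^T|\dot\gamma|^2\dd t$. The time-$t$ marginal of a measure $\eta$ on paths is $\eta_t$.

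A \emph{sample} of a probability measure $\mu$ is a random measure $\hat\mu=\sum_i\alpha_i\delta_{Z_i}$, with finitely many deterministic weights $\alpha_i>0$ and independent points $Z_i$, such that $\E\hat\mu=\mu$. The $Z_i$ may have different laws. We denote an independent copy of $(Z_i)$ by $(Z_i')$.

\subsection*{Standing assumptions.}
Fix $K\ge1$. The Hamiltonian is $H_0(x,p)=\sup_v\{p\cdot v-L(x,v)\}$, where $L\in C^1(\R^{2d})$ and
\begin{equation}\label{L}
\bullet\ \ D_xL,\,D_vL\text{ are $K$-Lipschitz},\quad L(x,\cdot)-\tfrac1{2K}|\cdot|^2\text{ is convex},\quad |D_xL|\le K,\quad |D_vL(x,0)|\le K.
\end{equation}
Each coupling $F\in\{f,g\}$ is $C^1$ in $x$ and satisfies, for $x,y\in\R^d$ and $\mu,\nu\in\cP_1(\R^d)$,
\begin{align}
&\bullet\ \ F(0,\mu)=0,\quad |D_xF|\le K,\quad |D_xF(x,\mu)-D_xF(y,\nu)|\le K\big(|x-y|+\W(\mu,\nu)\big),\label{R}\\
&\bullet\ \ \ip{F(\cdot,\mu)-F(\cdot,\nu)}{\mu-\nu}\ge0.\label{M}
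\end{align}
The normalization $F(0,\mu)=0$ affects neither the equilibria nor the LL-monotonicity \eqref{M}. Finally, $\rho_0\in\cP(Q)$ and at least one of the following holds:
\begin{align}
&\bullet\ \ \rho_0\text{ has a density bounded by }K,\label{I1}\\
&\bullet\ \ L\text{ is jointly convex, and $f(\cdot,\mu)$, $g(\cdot,\mu)$ are convex for all }\mu.\label{I2}
\end{align}
Other compact supports reduce to $Q$ by an affine change of variables.

Outside Section \ref{sec:lower}, the letters $C,C_1,C_2$ denote constants that depend only on $K,T,d$ and grow at most polynomially in $d$, and $a\lesssim b$ means $a\le Cb$.

\subsection*{The continuous problem.}
Set $K_0:=K(1+2T)$, $V:=K(K+K_0)$ and
\[
\Gamma:=\{\gamma\in\HH:\gamma(0)\in Q,\ |\dot\gamma|\le V\},\qquad \Gamma_x:=\{\gamma\in\Gamma:\gamma(0)=x\}.
\]
We give $\Gamma$ the uniform topology, in which it is compact. Lipschitz constants on $\Gamma$ refer to $\|\cdot\|$. All paths of $\Gamma$ stay in a compact set that contains $0$ and has diameter $\sqrt d+2VT$. For $\gamma\in\HH$ and $\eta\in\cP(\Gamma)$, define
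\begin{gather*}
J(\gamma,\eta):=\int_0^T\big[L(\gamma(t),\dot\gamma(t))+f(\gamma(t),\eta_t)\big]\dd t+g(\gamma(T),\eta_T),\\
u_\eta(x):=\min_{\gamma(0)=x}J(\gamma,\eta),\qquad S_\eta(\gamma):=J(\gamma,\eta)-u_\eta(\gamma(0)),\qquad G(\eta):=\ip{S_\eta}{\eta}.
\end{gather*}
We call $G(\eta)\ge0$ the \emph{Nash gap}. System \eqref{mfg} is understood in the Lagrangian sense: \emph{find $\eta^*\in\cP(\Gamma)$ with $\eta^*_0=\rho_0$ and $G(\eta^*)=0$.} Then $\rho(t)=\eta^*_t$ and $u(0,\cdot)=u_{\eta^*}$. The following fact is standard, and we recover it in Section \ref{sec:stab}.

\begin{proposition}\label{prop:wp}
There is exactly one such $\eta^*$. For $\rho_0$-a.e.\ $x$, the functional $J(\cdot,\eta^*)$ has a unique minimizer $\gamma_x$ starting at $x$, and $\eta^*$ is the image of $\rho_0$ under $x\mapsto\gamma_x$.
\end{proposition}

The mean distance of a population $\pi\in\cP(\Gamma)$ from the equilibrium trajectories is
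\[
\cE(\pi):=\int\|\gamma-\gamma_{\gamma(0)}\|\dd\pi(\gamma).
\]

\section{The Discrete Game}\label{sec:discrete}

\subsection{Discretization in time}
Let $\tau=T/M$ and $t_m=m\tau$. For $t\in(t_{m-1},t_m]$ write $t^-:=t_{m-1}$ and $t^+:=t_m$. We also allow $\tau=0$, with $t^\pm:=t$. For $\gamma\in\HH$ put
\[
J^\tau(\gamma,\eta):=\int_0^T\big[L(\gamma(t^+),\dot\gamma(t))+f(\gamma(t^+),\eta_{t^+})\big]\dd t+g(\gamma(T),\eta_T).
\]
Define $u^\tau_\eta$ and $G^\tau$ from $J^\tau$ as above. With $\eta$ and $\tau$ understood, let $a_\gamma(t):=D_xL(\gamma(t^+),\dot\gamma(t))+D_xf(\gamma(t^+),\eta_{t^+})$ and
\[
p_\gamma:=D_xg(\gamma(T),\eta_T)+\int_0^Ta_\gamma,\qquad q_\gamma(t):=D_vL(\gamma(t^+),\dot\gamma(t))+p_\gamma-\int_0^{t^-}a_\gamma .
\]

\begin{lemma}\label{lem:basic}
Let $\tau\ge0$ and $\eta,\eta'\in\cP(\Gamma)$.
\begin{enumerate}[label=\rm(\roman*)]
\item The derivative $DJ^\tau(\gamma,\eta)[\zeta]=p_\gamma\cdot\zeta(0)+\int_0^Tq_\gamma\cdot\dot\zeta$ is Lipschitz on $\HH$, with a constant $K_1=K_1(K,T)$.
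\item From each $x\in\R^d$ there is a minimizer. Every minimizer $\gamma$ has $q_\gamma=0$ and $|\dot\gamma|\le V$, is affine between the nodes if $\tau>0$, and satisfies
\begin{equation}\label{super}
u^\tau_\eta(x+y)\le u^\tau_\eta(x)+p_\gamma\cdot y+\tfrac{K_0}2|y|^2\qquad\forall y\in\R^d.
\end{equation}
The function $u^\tau_\eta$ is $K_0$-Lipschitz, and $\frac{K_0}2|\cdot|^2-u^\tau_\eta$ is convex. Under \eqref{I2}, $u^\tau_\eta$ is convex.
\item If $2K^2\tau\le1$ and $\gamma,\gamma'\in\HH$ are affine between the nodes (arbitrary if $\tau=0$), then
\[
\|\gamma-\gamma'\|\lesssim|\gamma(0)-\gamma'(0)|+|p_\gamma-p_{\gamma'}|+\|q_\gamma-q_{\gamma'}\|_{L^2}.
\]
\item The difference $\Delta=J^\tau(\cdot,\eta)-J^\tau(\cdot,\eta')$ satisfies $\ip{\Delta}{\eta-\eta'}\ge0$ and $\sup_\Gamma|\Delta|+\Lip_\Gamma\Delta\lesssim\sup_t\W(\eta_t,\eta_t')$.
\item The difference $\Delta=J^\tau(\cdot,\eta)-J(\cdot,\eta)$ satisfies $\sup_\Gamma|\Delta|+\Lip_\Gamma\Delta\lesssim\tau$.
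\item For each $\mu\in\cP(Q)$ there is $\pi\in\cP(\Gamma)$ with $\pi_0=\mu$ and $G^\tau(\pi)=0$. Moreover, for $x\in Q$ a minimizer $X_\eta(x)\in\Gamma_x$ of $J^\tau(\cdot,\eta)$ can be chosen as a Borel function of $(x,\eta)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}. Given particles $\pi\in\cP(\Gamma)$, let $\cB[\pi]:=(X_\pi)_\#\rho_0$ be the best response of the whole population to them. We assess $\pi$ through
\[
\Err(\pi):=\cE(\cB[\pi])+\sup_Q|u^\tau_\pi-u(0,\cdot)|.
\]
Note that $\sup_t\W(\cB[\pi]_t,\rho(t))\le\sqrt T\,\Err(\pi)$.

\subsection{The numerical scheme}
Given $N\ge1$, let $n:=\lfloor N^{1/d}\rfloor$ and partition $Q$ into $n^d$ cubes $Q_c$ of side $1/n$, indexed by their centres $c$. We consider two samples $\rho_0^N=\sum_i\alpha_i\delta_{x_i}$ of $\rho_0$.
\begin{itemize}
\item The \emph{Monte Carlo sample} consists of $N$ independent draws from $\rho_0$, with equal weights.
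\item The \emph{stratified sample} has $\lceil N\rho_0(Q_c)\rceil$ independent draws from $\rho_0(\cdot\,|Q_c)$ in each cube. They share the mass $\rho_0(Q_c)$ equally. There are at most $2N$ points in all.
\end{itemize}
The scheme is:
\begin{equation}\label{scheme}
\textit{find $\pi\in\cP(\Gamma)$ such that $\pi_0=\rho_0^N$ and $G^\tau(\pi)=0$.}
\end{equation}
It has a solution by Lemma \ref{lem:basic}(vi), but an atom may be shared among several optimal paths. The \emph{unsplit variant} instead minimizes $G^\tau(\sum_i\alpha_i\delta_{\gamma^i})$ over paths $\gamma^i\in\Gamma_{x_i}$ that are affine between the nodes. For $\tau>0$ this is a continuous function on a finite-dimensional compact set.

\begin{remark}
Let $H=H_0-f$, $X_m=\gamma(t_m)$ and $Y_{m-1}=D_vL(X_m,(X_m-X_{m-1})/\tau)$. The equation $q_\gamma=0$ reads
\[
X_m=X_{m-1}+\tau D_pH(X_m,Y_{m-1},\pi_{t_m}),\qquad Y_{m-1}=Y_m+\tau D_xH(X_m,Y_{m-1},\pi_{t_m}),
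\]
with $Y_M=-D_xg(X_M,\pi_T)$. Hence, under \eqref{I2}, both versions of the scheme coincide with that of \cite{MO}.
\end{remark}

\subsection{An adaptive algorithm}
We locate shocks through second differences of the value function. For $v=u^\tau_\eta$ and $r=d/n$, set
\begin{equation}\label{indicator}
\ell_c:=2dK_0r+\frac1r\sum_{j=1}^d\big[2v(c)-v(c+re_j)-v(c-re_j)\big],\qquad\bar\ell:=\sum_c\rho_0(Q_c)\ell_c .
\end{equation}
By Lemma \ref{lem:basic}(ii), $\ell_c\ge dK_0r>0$. The algorithm below combines fictitious play with Neyman's allocation of samples to strata \cite{Ney}.

\medskip
\noindent{\bf Algorithm A.} Fix $s\in(0,1)$ and let $\pi^0$ be the Dirac mass at the constant path $0$. Given $\pi^0,\dots,\pi^k$:
\begin{enumerate}
\item Compute $\ell_c$ and $\bar\ell$ for $v=u^\tau_{\pi^k}$, and set $m_c:=\lceil N\rho_0(Q_c)(1+\ell_c/\bar\ell)\rceil$.
\item In each cube, generate $m_c$ independent paths as follows. Draw $x$ from $\rho_0(\cdot\,|Q_c)$. Independently draw $j\in\{0,\dots,k\}$, with probability $(1-s)^k$ for $j=0$ and $s(1-s)^{k-j}$ otherwise. Compute $X_{\pi^j}(x)$.
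\item Give each path from $Q_c$ the weight $\rho_0(Q_c)/m_c$. The resulting measure is $\pi^{k+1}$.
\end{enumerate}
Each $\pi^k$ has at most $3N$ atoms, and an iteration solves at most $(2d+4)N$ single-agent problems.

\section{Main results}\label{sec:main}

We begin with the law of large numbers.

\begin{theorem}[Sampling of monotone couplings]\label{thm:lln}
Let $F$ satisfy \eqref{R} and \eqref{M}. Let $B\ni0$ be a compact set of diameter $D>0$, and let $\hat\mu=\sum_i\alpha_i\delta_{Z_i}$ be a sample of $\mu\in\cP(B)$. Set
\[
\sigma^2:=\sum_i\alpha_i^2\,\E|Z_i-Z_i'|^2+D^2\max_i\alpha_i^2,\qquad b:=\E F(\cdot,\hat\mu)-F(\cdot,\mu),\qquad\xi:=F(\cdot,\hat\mu)-\E F(\cdot,\hat\mu).
\]
There is an absolute constant $C_0$ such that, for all $\nu\in\cP(B)$, $z_0\in\R^d$ and $\delta>0$,
\begin{align}
|\ip{b}{\nu-\mu}|&\le5K\sigma\big(\sigma+\W(\mu,\nu)\big),\label{bias}\\
\Big(\E\sup_{|z-z_0|\le\delta}|\xi(z)-\xi(z_0)|^3\Big)^{1/3}&\le C_0dK\sigma\delta,\label{fluct}\\
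\Big(\E\sup_B|F(\cdot,\hat\mu)-F(\cdot,\mu)|^3\Big)^{1/3}&\le C_0dKD\sigma.\label{unif}
\end{align}
For $N$ independent draws from $\mu$ with equal weights, $\sigma\le D\sqrt{2/N}$.
\end{theorem}

The next two theorems hold under the standing assumptions: \eqref{L}, \eqref{R}, \eqref{M}, and either \eqref{I1} or \eqref{I2}.

\begin{theorem}[Convergence of the scheme]\label{thm:scheme}
Let $\varrho_N=N^{-1/2}$ for the Monte Carlo sample and $\varrho_N=N^{-1/2-1/(2d)}$ for the stratified sample. Every random $\pi\in\cP(\Gamma)$ with $\pi_0=\rho_0^N$ satisfies
\begin{equation}\label{main}
\E\big[\cE(\pi)^2+\Err(\pi)^2\big]\lesssim\varrho_N^2+\tau^2+\E\,G^\tau(\pi).
\end{equation}
For solutions of \eqref{scheme} and of its unsplit variant, the right-hand side is $\lesssim\varrho_N^2+\tau^2$.
\end{theorem}

\begin{theorem}[Convergence of the adaptive algorithm]\label{thm:alg}
There is $s=s(K,T,d)\in(0,1)$, with $1/s\lesssim1$, such that Algorithm A satisfies
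\[
\big(\E\Err(\pi^k)^2\big)^{1/2}\lesssim N^{-1/2-1/d}+\tau+(1-s/4)^{k/2}
\]
for all $N,k\ge1$ and $\tau\le1/(2K^2)$. In particular, root mean square error $\varepsilon\le\frac12$ is reached after solving $\lesssim\varepsilon^{-2d/(d+2)}\log(1/\varepsilon)$ single-agent problems.
\end{theorem}

For the lower bounds we take $T=1$, $L=|v|^2/2$, $f=0$ and $\rho_0$ uniform on $Q$. Optimal paths are then straight, so $\tau$ plays no role. We bound from below the smaller error
\[
\err(\pi):=\W(\cB[\pi]_1,\rho(1))\le\Err(\pi).
\]
A \emph{query} consists of a point $x$ and a finitely supported probability measure $\mu$. It returns $g(x,\mu)$, $D_xg(x,\mu)$, and an optimal path from $x$ for the terminal cost $g(\cdot,\mu)$, together with its cost. A \emph{randomized particle algorithm of size $N$} makes finitely many adaptively chosen queries and outputs a finitely supported $\pi\in\cP(\Gamma)$. At most $N$ distinct points may occur in total as query points, as atoms of queried measures, or as atoms of $\pi_1$. For example, $k$ iterations of Algorithm A have size $O(dkN)$.

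Recall that $g$ is displacement monotone if
\begin{equation}\label{D}
\E\big[(D_xg(X,\mathcal L_X)-D_xg(Y,\mathcal L_Y))\cdot(X-Y)\big]\ge0
\end{equation}
for all square integrable $X,Y$, with laws $\mathcal L_X,\mathcal L_Y$.

\begin{theorem}[Lower bounds]\label{thm:lower}
In this setting there are $K,c>0$, depending only on $d$, such that the following hold for all $N\ge1$.
\begin{enumerate}[label=\rm(\alph*)]
\item For every randomized particle algorithm of size $N$, there is $g$ satisfying \eqref{R} and \eqref{M}, and convex in $x$, for which $\E\err(\pi)^2\ge cN^{-1-2/d}$.
\item For every random $\rho_0^N\in\cP(Q)$ with at most $N$ atoms, there is $g$ satisfying \eqref{R} and \eqref{M} for which every solution of \eqref{scheme} has $\E\err(\pi)^2\ge cN^{-1-1/d}$.
\item There is $g$ satisfying \eqref{R} and \eqref{D}, bounded below and smooth in $x$, for which $\err(\pi)\ge cN^{-1/d}$ for every $\pi$ with at most $N$ atoms. On measures with at most $N$ atoms, $g$ agrees with a second such cost, whose equilibrium terminal distribution is at $\W$-distance at least $cN^{-1/d}$ from $\rho(1)$.
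\end{enumerate}
\end{theorem}

The games in (c) satisfy the hypotheses of \cite{MO}. The last assertion shows that no other way of processing evaluations at $N$-point measures can improve the exponent $1/d$.

\section{A law of large numbers for monotone couplings}\label{sec:lln}

Write $F(\mu)$ for $F(\cdot,\mu)$. By \eqref{R}, $\Lip(F(\mu)-F(\nu))\le K\W(\mu,\nu)$. The next lemma combines the exchange of one sample point, familiar from learning theory \cite{BE}, with Minty's device of testing monotonicity at a nearby point \cite{Min}.

\begin{lemma}\label{lem:minty}
Let $m_i$ be independent random elements of $\cP(B)$. Set $\hat m=\sum_i\alpha_im_i$, $m=\E\hat m$ and $v^2=\sum_i\alpha_i^2\,\E\W(m_i,m_i')^2$. Then, for every $\vartheta\in\cP(B)$,
\[
\ip{\E F(\hat m)-F(m)}{\vartheta-m}\le\tfrac K2v^2+K\W(\vartheta,m)^2 .
\]
\end{lemma}

\begin{proof}
Let $\hat m^i$ be $\hat m$ with $m_i$ replaced by $m_i'$. By independence, and then by exchanging $m_i$ and $m_i'$,
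\[
\E\ip{F(\hat m)}{\hat m-m}=\sum_i\alpha_i\E\ip{F(\hat m)}{m_i-m_i'}=\frac12\sum_i\alpha_i\E\ip{F(\hat m)-F(\hat m^i)}{m_i-m_i'}\le\frac K2v^2 .
\]
Since $\E\ip{F(\vartheta)}{\hat m-m}=0$, monotonicity gives
\[
0\le\E\ip{F(\hat m)-F(\vartheta)}{\hat m-\vartheta}\le\tfrac K2v^2-\ip{\E F(\hat m)-F(\vartheta)}{\vartheta-m}.
\]
We conclude with $\ip{F(\vartheta)-F(m)}{\vartheta-m}\le K\W(\vartheta,m)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
\emph{Step 1: the bias.} Let $W=\W(\mu,\nu)$, $t=\sigma/(\sigma+W)$ and $\mu_t=\mu+t(\nu-\mu)$. Lemma \ref{lem:minty}, with $m_i=\delta_{Z_i}$ and $\vartheta=\mu_t$, gives
\[
t\ip{b}{\nu-\mu}\le\tfrac K2\sigma^2+Kt^2W^2\le\tfrac32K\sigma^2 .
\]
For the opposite sign we cannot test with $\mu_{-t}$, which need not be nonnegative. We perturb the sample instead. Disintegrate an optimal plan from $\mu$ to $\nu$ as $\mu(\mathrm dz)P_z(\mathrm dy)$, and set $\kappa(z)=\int|y-z|P_z(\mathrm dy)$. Then $\kappa\le D$ and $\ip{\kappa}{\mu}=W$. Take
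\[
m_i=(1-t)\delta_{Z_i}+tP_{Z_i},
\]
so that $m=\mu_t$ and $\W(m_i,\delta_{Z_i})=t\kappa(Z_i)$. Since $\alpha_iD\le\sigma$,
\[
v^2\le3\sigma^2+6t^2\sum_i\alpha_i^2\,\E\kappa(Z_i)^2\le3\sigma^2+6t^2\sigma W .
\]
The function $b_t=\E F(\hat m)-F(\mu_t)$ satisfies $\Lip(b_t-b)\le K\E\W(\hat m,\hat\mu)+K\W(\mu_t,\mu)\le2KtW$. Lemma \ref{lem:minty} with $\vartheta=\mu$ now yields
\[
t\ip{b}{\mu-\nu}\le\ip{b_t}{\mu-\mu_t}+2Kt^2W^2\le\tfrac32K\sigma^2+3Kt^2W(\sigma+W)\le\tfrac92K\sigma^2 .
\]
Dividing the two bounds by $t$ proves \eqref{bias}.

\emph{Step 2: the fluctuation.} Fix $z\ne z'$ and put $A=K|z-z'|$. The centred variable $\xi(z)-\xi(z')$ is $A\alpha_i$-Lipschitz in $Z_i$. Its martingale differences $d_i$ with respect to $Z_1,Z_2,\dots$ therefore satisfy
\[
|d_i|\le A\alpha_i\,\E\big[|Z_i-Z_i'|\,\big|\,Z_i\big]\le A\sigma,\qquad\E[d_i^2\,|\,Z_1,\dots,Z_{i-1}]\le A^2\alpha_i^2\,\E|Z_i-Z_i'|^2 .
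\]
From $e^y\le1+y+y^2$ on $[-1,1]$ we obtain $\E\exp(|\xi(z)-\xi(z')|/(A\sigma))\le2e$. Consequently, the maximum modulus of $M$ increments over distances at most $r$ has $L^3$-norm at most an absolute constant times $K\sigma r\log(2M)$.

For $j\ge0$ choose a $2^{-j}\delta$-net of the ball $\{|z-z_0|\le\delta\}$ with at most $(3\cdot2^j)^d$ points, starting with $\{z_0\}$. Join each point of a net to a nearest point of the preceding one. Since $\xi$ is continuous, summing over the levels bounds the left-hand side of \eqref{fluct} by an absolute constant times $dK\sigma\delta\sum_j(j+1)2^{-j}$.

\emph{Step 3.} We have $b(0)=\xi(0)=0$ and $\sigma\le\sqrt2D$. Thus \eqref{unif} follows from \eqref{bias} with $\nu=\delta_z$ and $\nu=\delta_0$, and from \eqref{fluct} with $z_0=0$ and $\delta=D$, after enlarging $C_0$.
\end{proof}

\section{Stability of optimal trajectories}\label{sec:stab}

\subsection{Stability on average over the initial point}
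Optimal paths are unique at points where the value function is differentiable \cite{CanS}. We need a quantitative form of this fact. Related estimates in optimal transport appear in \cite{CDM}.

\begin{lemma}\label{lem:margin}
Let $\eta\in\cP(\Gamma)$. For $\rho_0$-a.e.\ $x$, the functional $J(\cdot,\eta)$ has a unique minimizer $\gamma^\eta_x$ from $x$. The function
\[
w_\eta(x,r):=\sup_{\gamma\in\Gamma_x}\big\{r\|\gamma-\gamma^\eta_x\|-S_\eta(\gamma)\big\},\qquad r\ge0,
\]
satisfies $0\le w_\eta(x,r)\lesssim r$ and $\int w_\eta(x,r)\dd\rho_0(x)\lesssim r^2$. Moreover, if $\beta\in\cP(\Gamma)$ and $\beta_0=\rho_0$, then
\begin{equation}\label{growth}
\Big(\int\|\gamma-\gamma^\eta_{\gamma(0)}\|\dd\beta\Big)^2\lesssim\ip{S_\eta}{\beta}.
\end{equation}
\end{lemma}

Here and below, suprema over $\Gamma_x=x+\Gamma_0$ can be restricted to the translate of a fixed countable set that is $\|\cdot\|$-dense in $\Gamma_0$. They are therefore measurable and admit measurable near-maximizers.

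\begin{proof}
Write $v=u_\eta$. It is differentiable $\rho_0$-a.e.: under \eqref{I1} because it is Lipschitz, and under \eqref{I2} because it is convex and semiconcave. At a point $x$ of differentiability, \eqref{super} shows that every minimizer has $p_\gamma=Dv(x)$. Lemma \ref{lem:basic}(iii) then gives uniqueness, and
\begin{equation}\label{shoot}
\|\gamma-\gamma^\eta_x\|\lesssim|p_\gamma-Dv(x)|+\|q_\gamma\|_{L^2}\qquad\forall\gamma\in\Gamma_x.
\end{equation}
Given $\gamma\in\Gamma_x$, let $\zeta(0)=y$ and $\dot\zeta=-q_\gamma/K_1$. By Lemma \ref{lem:basic}(i),
\[
v(x+y)\le J(\gamma+\zeta,\eta)\le v(x)+S_\eta(\gamma)+p_\gamma\cdot y+\tfrac{K_1}2|y|^2-\tfrac1{2K_1}\|q_\gamma\|_{L^2}^2 .
\]
Set $\omega(x,r):=\sup_{|y|\le r}[v(x)+Dv(x)\cdot y-v(x+y)]$. Choose $y$ of length $r$ in the direction of $Dv(x)-p_\gamma$. Young's inequality gives
\[
r\big(|p_\gamma-Dv(x)|+\|q_\gamma\|_{L^2}\big)\le S_\eta(\gamma)+\omega(x,r)+K_1r^2 .
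\]
With \eqref{shoot}, this shows $w_\eta(x,r)\le\omega(x,Cr)+Cr^2$.

We claim that $\int\omega(x,r)\dd\rho_0\lesssim r^2$. Under \eqref{I2}, $\omega=0$. Under \eqref{I1}, consider
\[
\phi(y)=v(x)+Dv(x)\cdot y-v(x+y)+\tfrac{K_0}2|y|^2 .
\]
This function is convex and nonnegative, and it vanishes at $0$. Let $Z$ be a standard Gaussian vector. Every $|y|\le r$ is the mean of $\theta\sqrt{2\pi}\,rZ$, where $\theta=(|y|/r)\mathbf 1_{\{Z\cdot y>0\}}\in[0,1]$. By Jensen's inequality, $\phi(y)\le\E\phi(\sqrt{2\pi}\,rZ)$. Denoting the heat semigroup by $\mathsf P_t$, we get
\[
0\le\omega(x,r)\le v(x)-\mathsf P_{\pi r^2}v(x)+\pi dK_0r^2 .
\]
By mollifying the indicator of a slightly larger cube, choose $\psi\in C_c^\infty(\R^d)$ with $\psi\ge K\mathbf 1_Q$ and $\|\psi\|_{L^1}+\|D\psi\|_{L^1}\lesssim1$. The claim follows from $\rho_0\le\psi$ and
\[
\int\psi\,(v-\mathsf P_{\pi r^2}v)\dd x=\int_0^{\pi r^2}\!\!\int D\psi\cdot\mathsf P_tDv\dd x\dd t\le\pi r^2K_0\|D\psi\|_{L^1}.
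\]

The bounds $0\le w_\eta\le2V\sqrt T\,r$ are immediate. Finally, if $e$ is the integral on the left of \eqref{growth}, then $re\le\ip{S_\eta}{\beta}+Cr^2$ for all $r\ge0$. Take $r=e/(2C)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wp}]
An equilibrium $\eta^*$ exists by Lemma \ref{lem:basic}(vi), and Lemma \ref{lem:margin} gives its structure. If $\eta_0=\rho_0$, then Lemma \ref{lem:basic}(iv) shows that
\[
G(\eta)\ge\ip{J(\cdot,\eta)}{\eta-\eta^*}\ge\ip{J(\cdot,\eta^*)}{\eta-\eta^*}=\ip{S_{\eta^*}}{\eta}.
\]
By \eqref{growth},
\begin{equation}\label{gap}
\cE(\eta)^2\lesssim G(\eta)\qquad\text{whenever }\eta_0=\rho_0 .
\end{equation}
Uniqueness follows.
\end{proof}

We next show that the indicator \eqref{indicator} controls the spread of the optimal paths from a cube.

\begin{lemma}\label{lem:osc}
Let $2K^2\tau\le1$ and $\eta\in\cP(\Gamma)$, and form $\ell_c,\bar\ell$ with $v=u^\tau_\eta$. Any two minimizers $\gamma,\gamma'$ of $J^\tau(\cdot,\eta)$ from points of $Q_c$ satisfy $\|\gamma-\gamma'\|\lesssim\ell_c$. Moreover, $\bar\ell\lesssim N^{-1/d}$.
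\end{lemma}

\begin{proof}
Let $\phi\ge0$ be the convex function $\frac{K_0}2|\cdot-c|^2-v$ minus a supporting affine function at $c$, of slope $p$. On the $\ell^1$-ball of centre $c$ and radius $r=d/n$,
\[
\phi\le\sum_j[\phi(c+re_j)+\phi(c-re_j)]\le r\ell_c .
\]
For $x\in Q_c$, the points $x\pm re_j/2$ lie in this ball. So each coordinate of a subgradient of $\phi$ at $x$ has modulus at most $2\ell_c$. By \eqref{super}, $K_0(x-c)-p_\gamma-p$ is such a subgradient when $\gamma$ is a minimizer from $x$. Since $\operatorname{diam}Q_c\le\ell_c$, we obtain $|p_\gamma-p_{\gamma'}|\lesssim\ell_c$. The first assertion follows from Lemma \ref{lem:basic}(iii).

Under \eqref{I2}, $v$ is convex and $\ell_c\le2dK_0r$. Under \eqref{I1}, sum the $j$-th second difference in \eqref{indicator} along a row of centres parallel to $e_j$. The sum telescopes to at most $2d$ differences $v(z+re_j)-v(z)$, each of modulus at most $K_0r$. Hence
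\[
\bar\ell\le Kn^{-d}\sum_c\ell_c\le Kn^{-d}\big(2dK_0r\,n^d+2d^2K_0\,n^{d-1}\big)\lesssim1/n .
\]
In both cases we conclude with $n\ge N^{1/d}/2$.
\end{proof}

\subsection{Stability under sampling of the population}

\begin{proposition}\label{prop:sample}
Let $\eta\in\cP(\Gamma)$ with $\eta_0=\rho_0$, and let $\hat\eta=\sum_i\alpha_i\delta_{\zeta_i}$ be a sample of $\eta$. Define
\begin{equation}\label{sigma}
\sigma^2:=\sum_i\alpha_i^2\,\E\|\zeta_i-\zeta_i'\|^2+\max_i\alpha_i^2
\end{equation}
and
\begin{equation}\label{Lambda}
\Lambda(x):=\sup_{\gamma\in\Gamma_x}\Big\{J^\tau(\gamma^\eta_x,\hat\eta)-J^\tau(\gamma,\hat\eta)+\tfrac12S_\eta(\gamma)\Big\}\ge0 .
\end{equation}
Then
\begin{equation}\label{sample}
\E\ip{\Lambda}{\rho_0}\lesssim\tau^2+\sigma^2+\sigma\sqrt{G(\eta)},\qquad\E\sup_\Gamma|J^\tau(\cdot,\hat\eta)-J(\cdot,\eta)|^2\lesssim\tau^2+\sigma^2 .
\end{equation}
\end{proposition}

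\begin{proof}
Each $\hat\eta_t$ is a sample of $\eta_t$, and its parameter in Theorem \ref{thm:lln} is $\lesssim\sigma$. The second bound thus follows from \eqref{unif}, Minkowski's inequality and Lemma \ref{lem:basic}(v).

For the first, split $J^\tau(\cdot,\hat\eta)-J(\cdot,\eta)$ into
\[
\Delta_1=J^\tau(\cdot,\eta)-J(\cdot,\eta),\qquad\Delta_2=\E J^\tau(\cdot,\hat\eta)-J^\tau(\cdot,\eta),\qquad\Delta_3=J^\tau(\cdot,\hat\eta)-\E J^\tau(\cdot,\hat\eta).
\]
Then $6\Lambda\le\Lambda_1+\Lambda_2+\Lambda_3$, where
\[
\Lambda_l(x):=\sup_{\gamma\in\Gamma_x}\big\{6\Delta_l(\gamma^\eta_x)-6\Delta_l(\gamma)-S_\eta(\gamma)\big\}.
\]

\emph{The temporal error.} By Lemma \ref{lem:basic}(v), $\Lambda_1(x)\le w_\eta(x,C\tau)$. Hence $\ip{\Lambda_1}{\rho_0}\lesssim\tau^2$.

\emph{The bias.} Let $\beta\in\cP(\Gamma)$ with $\beta_0=\rho_0$, and put $\bar S=\ip{S_\eta}{\beta}$. Let $\bar\beta$ be the image of $\rho_0$ under $x\mapsto\gamma^\eta_x$. Applying \eqref{growth} to $\eta$ and to $\beta$, we find
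\[
\W(\bar\beta_t,\eta_t)+\W(\beta_t,\eta_t)\lesssim\sqrt{G(\eta)}+\sqrt{\bar S}.
\]
We use \eqref{bias} at each time $t^+$, with $\nu=\bar\beta_{t^+}$ and with $\nu=\beta_{t^+}$, and likewise at time $T$. This gives
\[
6\ip{\Delta_2}{\bar\beta-\beta}-\bar S\le C\sigma\Big(\sigma+\sqrt{G(\eta)}+\sqrt{\bar S}\Big)-\bar S\lesssim\sigma^2+\sigma\sqrt{G(\eta)}.
\]
Choosing $\beta$ concentrated on near-maximizers bounds $\ip{\Lambda_2}{\rho_0}$ by the right-hand side.

\emph{The fluctuation.} Fix $x$. For $k\in\mathbb Z$ let
\[
\Xi_k:=6\cdot2^k\sup\big\{|\Delta_3(\gamma)-\Delta_3(\gamma^\eta_x)|:\ \gamma\in\Gamma_x,\ \|\gamma-\gamma^\eta_x\|\le2^{-k}\big\}.
\]
By \eqref{fluct} and Minkowski's inequality, $(\E\,\Xi_k^3)^{1/3}\le r_0:=C\sigma$, uniformly in $x$ and $k$. Put $r_j=2^jr_0$, and let $j_k$ be the least $j\ge0$ with $\Xi_k\le r_j$. Markov's inequality gives $\mathbb P(j_k=j)\le8^{1-j}$.

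Suppose that $2^{-k-1}<\|\gamma-\gamma^\eta_x\|\le2^{-k}$ and $j=j_k$. Then $S_\eta(\gamma)\ge\max\{0,\,2r_j2^{-k}-w_\eta(x,4r_j)\}$, so
\[
6\Delta_3(\gamma^\eta_x)-6\Delta_3(\gamma)-S_\eta(\gamma)\le r_j2^{-k}-S_\eta(\gamma)\le r_j2^{-k}\,\mathbf 1_{\{r_j2^{-k}\le w_\eta(x,4r_j)\}}.
\]
Bound the supremum over $k$ by the sum, take expectations, and sum the geometric series in $k$. We obtain
\[
\E\Lambda_3(x)\le2\sum_{j\ge0}8^{1-j}w_\eta(x,4r_j).
\]
By Lemma \ref{lem:margin}, $\E\ip{\Lambda_3}{\rho_0}\lesssim\sigma^2\sum_j8^{-j}4^j\lesssim\sigma^2$.
\end{proof}

\section{Convergence of the particle approximations}\label{sec:conv}

\subsection{Proof of Theorem \ref{thm:scheme}}
Write $S=S_{\eta^*}$ and $w=w_{\eta^*}$. The measure $\hat\eta:=\sum_i\alpha_i\delta_{\gamma_{x_i}}$ is a sample of $\eta^*$. Let $\sigma$ and $\Lambda$ be as in Proposition \ref{prop:sample}.

\emph{Step 1: the size of $\sigma$.} For both samples $\alpha_i\le1/N$, and $\Gamma$ has diameter $\lesssim1$. Thus $\sigma^2\lesssim1/N$. For the stratified sample, Lemma \ref{lem:osc} with time-step $0$ and $\eta=\eta^*$ gives $\|\gamma_x-\gamma_y\|^2\lesssim\|\gamma_x-\gamma_y\|\lesssim\ell_c$ for $x,y\in Q_c$. Therefore $\sigma^2\lesssim\bar\ell/N+N^{-2}\lesssim N^{-1-1/d}$. In both cases, $\sigma\lesssim\varrho_N$.

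\emph{Step 2: the suboptimality of the particles.} Let $\hat\eta^i$ and $\Lambda^i$ be obtained by replacing $x_i$ with $x_i'$. By Lemma \ref{lem:basic}(iv), $J^\tau(\cdot,\hat\eta)-J^\tau(\cdot,\hat\eta^i)$ has Lipschitz constant at most $C\alpha_i\le C\sigma$. For $\gamma\in\Gamma_{x_i}$ we deduce
\begin{equation}\label{loo}
J^\tau(\gamma,\hat\eta)-J^\tau(\gamma_{x_i},\hat\eta)\ge\tfrac12S(\gamma)-\Lambda^i(x_i)-C\sigma\|\gamma-\gamma_{x_i}\|\ge\tfrac14S(\gamma)-R_i,
\end{equation}
where $R_i:=\Lambda^i(x_i)+\frac14w(x_i,4C\sigma)$. The function $\Lambda^i$ is independent of $x_i$ and has the law of $\Lambda$. Since $\E\rho_0^N=\rho_0$ and $G(\eta^*)=0$, Lemma \ref{lem:margin} and \eqref{sample} show that $R:=\sum_i\alpha_iR_i$ satisfies $\E R\lesssim\sigma^2+\tau^2$.

The measures $\pi$ and $\hat\eta$ have the same initial marginal. By monotonicity and \eqref{loo},
\begin{equation}\label{chain}
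G^\tau(\pi)\ge\ip{J^\tau(\cdot,\pi)}{\pi-\hat\eta}\ge\ip{J^\tau(\cdot,\hat\eta)}{\pi-\hat\eta}\ge\tfrac14\ip{S}{\pi}-R.
\end{equation}
Hence $\E\ip{S}{\pi}\lesssim\sigma^2+\tau^2+\E G^\tau(\pi)$.

\emph{Step 3: the trajectories of the particles.} For $j\ge0$ let $r_j=2^j\sigma$ and $Y_j=\sum_i\alpha_iw(x_i,r_j)/r_j$. The terms of this sum are independent. By Lemma \ref{lem:margin}, there is $C_1$ such that they lie in $[0,C_1\sigma]$ and $\E Y_j\le C_1r_j$. From $e^y\le1+2y$ on $[0,1]$ we get $\E\exp(Y_j/(C_1\sigma))\le\exp(2^{j+1})$. Thus $Y:=\sup_j(Y_j-3C_1r_j)_+$ satisfies
\[
\E\exp\big(Y/(C_1\sigma)\big)\le1+\sum_{j\ge0}e^{-2^j},
\]
and so $\E Y^2\lesssim\sigma^2$. By the definition of $w$,
\[
\cE(\pi)\le\inf_{j\ge0}\big\{\ip{S}{\pi}/r_j+3C_1r_j\big\}+Y\lesssim\ip{S}{\pi}^{1/2}+\sigma+Y .
\]
This proves the bound on $\cE(\pi)$ in \eqref{main}.

\emph{Step 4: the best response and the value.} We have $\sup_t\W(\pi_t,\hat\eta_t)\lesssim\cE(\pi)$. By optimality of $\gamma=X_\pi(x)$, Lemma \ref{lem:basic}(iv) and \eqref{Lambda},
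\[
0\ge J^\tau(\gamma,\pi)-J^\tau(\gamma_x,\pi)\ge\tfrac12S(\gamma)-\Lambda(x)-C\cE(\pi)\|\gamma-\gamma_x\|.
\]
Integrate against $\rho_0$ and use \eqref{growth} and Young's inequality. This gives $\cE(\cB[\pi])^2\lesssim\ip{\Lambda}{\rho_0}+\cE(\pi)^2$. Since all minimizers from $Q$ lie in $\Gamma$, we also have
\[
\sup_Q|u^\tau_\pi-u(0,\cdot)|\le C\cE(\pi)+\sup_\Gamma|J^\tau(\cdot,\hat\eta)-J(\cdot,\eta^*)|.
\]
Together with \eqref{sample} and Step 3, these bounds prove \eqref{main}.

\emph{Step 5: the unsplit variant.} Inequality \eqref{loo} shows that $G^\tau(\hat\eta)\le R$. Replace each $\gamma_{x_i}$ by its piecewise affine interpolant. The marginals at the nodes do not change and, by Jensen's inequality, $J^\tau$ does not increase. The least gap among unsplit configurations is therefore at most $R$.\qed

\begin{remark}[Games with $N$ players]
The proof uses $\E G^\tau(\pi)$ only to bound the expectation of the second term of \eqref{chain}. Suppose that $N\ge2$ players start at independent $\rho_0$-distributed points $x_i$ and choose possibly random paths in $\Gamma_{x_i}$. Each pays $J$ against the empirical measure of the others. At an open-loop Nash equilibrium, player $i$ does not gain in expectation by switching to $\gamma_{x_i}$. By Lemma \ref{lem:basic}(iv), the empirical measure $\pi$ of the paths then satisfies $\E\ip{J(\cdot,\pi)}{\pi-\hat\eta}\lesssim1/N$. Hence $\E\,\cE(\pi)^2\lesssim1/N$, again without differentiability in the measure.
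\end{remark}

\subsection{Proof of Theorem \ref{thm:alg}}
The Nash gap is a classical Lyapunov function for best response dynamics in monotone games \cite{HoS}. Lemma \ref{lem:margin} turns it into a contraction estimate.

\begin{lemma}\label{lem:step}
There is $C_2\ge1$ with the following property. Let $\eta,\beta\in\cP(\Gamma)$ have initial marginal $\rho_0$, let $s\in(0,1)$, and set $\eta'=(1-s)\eta+s\beta$. Then
\[
G(\eta')\le(1-s+C_2s^2)G(\eta)+C_2\ip{S_\eta}{\beta}.
\]
\end{lemma}

\begin{proof}
Put $\bar S=\ip{S_\eta}{\beta}$ and $\Delta=J(\cdot,\eta')-J(\cdot,\eta)$. Let $\bar\beta$ be the image of $\rho_0$ under $x\mapsto\gamma^\eta_x$. By \eqref{growth} and Lemma \ref{lem:basic}(iv),
\[
\kappa:=\Lip_\Gamma\Delta\lesssim s\Big(\sqrt{G(\eta)}+\sqrt{\bar S}\Big).
\]
Minimizing $J(\cdot,\eta')=u_\eta(x)+S_\eta+\Delta$ over $\Gamma_x$ gives $u_{\eta'}(x)\ge u_\eta(x)+\Delta(\gamma^\eta_x)-w_\eta(x,\kappa)$. Hence
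\[
G(\eta')\le(1-s)G(\eta)+s\bar S+\ip{\Delta}{\eta'-\beta}+\ip{\Delta}{\beta-\bar\beta}+C\kappa^2 .
\]
Since $\eta'-\beta=-\frac{1-s}s(\eta'-\eta)$, the third term is nonpositive by monotonicity. By \eqref{growth}, the fourth is $\lesssim\kappa\sqrt{\bar S}\le\kappa^2+\bar S$. The bound on $\kappa$ completes the proof.
\end{proof}

We now fix $s=1/(2C_2)$. Define
\[
\beta^k=\cB[\pi^k],\qquad\eta^0=\beta^0,\qquad\eta^k=(1-s)\eta^{k-1}+s\beta^k,\qquad G_k=G(\eta^k).
\]
All these measures have initial marginal $\rho_0$. Since $\eta^k\ge s\beta^k$, estimate \eqref{gap} gives
\begin{equation}\label{betak}
\cE(\eta^k)+\cE(\beta^k)\lesssim\sqrt{G_k}.
\end{equation}
Conditionally on $\mathcal F_k:=\sigma(\pi^0,\dots,\pi^k)$, the measure $\pi^{k+1}$ is a sample of $\eta^k$. Let $\sigma_k$ and $\Lambda^k$ be the corresponding quantities \eqref{sigma} and \eqref{Lambda}.

We first estimate $\sigma_k$. Put $\delta(\zeta)=\|\zeta-X_{\pi^k}(\zeta(0))\|$. Then $\delta\lesssim1$ and $\ip{\delta}{\eta^k}\le\cE(\eta^k)+\cE(\beta^k)$. By Lemma \ref{lem:osc}, paths $\zeta,\zeta'$ that start in $Q_c$ satisfy
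\[
\|\zeta-\zeta'\|^2\lesssim\ell_c^2+\delta(\zeta)+\delta(\zeta').
\]
The weights in $Q_c$ are at most $N^{-1}\min\{1,\bar\ell/\ell_c\}$. Using $d\ge2$, we find
\begin{equation}\label{sigmak}
\sigma_k^2\lesssim\frac{\bar\ell^{\,2}}N+\frac{\ip{\delta}{\eta^k}}N+\frac1{N^2}\lesssim N^{-1-2/d}+\frac{\sqrt{G_k}}N .
\end{equation}

Next, \eqref{Lambda} and the optimality of $X_{\pi^{k+1}}(x)$ give $\ip{S_{\eta^k}}{\beta^{k+1}}\le2\ip{\Lambda^k}{\rho_0}$. We apply Lemma \ref{lem:step} and \eqref{sample}, and then Young's inequality twice, the second time with \eqref{sigmak}:
\begin{align*}
\E[G_{k+1}|\mathcal F_k]&\le(1-\tfrac s2)G_k+C\big(\tau^2+\sigma_k^2+\sigma_k\sqrt{G_k}\big)\\
&\le(1-\tfrac{3s}8)G_k+C(\tau^2+\sigma_k^2)\le(1-\tfrac s4)G_k+C\big(\tau^2+N^{-1-2/d}\big).
\end{align*}
By Lemma \ref{lem:basic}(i) and (ii), $S_\eta(\gamma)\le\frac{K_1}2\|\gamma-\gamma^\eta_{\gamma(0)}\|^2$, so $G_0\lesssim1$. It follows that
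\[
\E G_k\lesssim(1-s/4)^k+\tau^2+N^{-1-2/d}.
\]
By \eqref{betak}, the same bound holds for $\E\,\cE(\cB[\pi^k])^2$. For $k\ge1$,
\[
\sup_Q|u^\tau_{\pi^k}-u(0,\cdot)|\le\sup_\Gamma|J^\tau(\cdot,\pi^k)-J(\cdot,\eta^{k-1})|+C\cE(\eta^{k-1}).
\]
By \eqref{sample}, \eqref{betak} and \eqref{sigmak}, the mean square of this quantity obeys that bound as well. The last assertion of the theorem follows by making each of its three error terms at most $\varepsilon/3$.\qed

\section{Optimality of the exponents}\label{sec:lower}

In this section $c,C>0$ depend only on $d$, in an unrestricted way. Let $m=\lceil(4N)^{1/d}\rceil$ and $h=1/(2m)$. Divide $Q'=[0,\frac12]^d$ into $m^d\ge4N$ cells of side $h$, with centres $z_j$. Fix a nonzero $\phi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\phi\le1$, $|D\phi|\le1$ and $|D^2\phi|\le1$, and set
\[
\varphi_j(x):=h\,\phi((x-z_j)/h).
\]
Let $U$ be an open ball centred at $0$ that contains $[-1,1]^d$. Let $g_0\ge0$ be smooth and convex, with bounded first and second derivatives, and equal to $|x|^2/2$ on $U$.

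\subsection{Proof of Theorem \ref{thm:lower}(a)}
We adapt Bakhvalov's argument for quadrature \cite{Bak}. For independent uniform signs $\epsilon_j$, let
\[
\varphi=\sum_j\epsilon_j\varphi_j,\qquad g(x,\mu)=g_0(x)+\varphi(x)\ip{\varphi}{\mu}.
\]
We have $|\varphi|\le h$, $|D\varphi|\le1$ and $|D^2\varphi|\le1/h$. So $g$ is convex in $x$, and it satisfies \eqref{M} and \eqref{R} with $K$ independent of $N$.

Put $\lambda=\ip{\varphi}{\mu}\in[-h,h]$. The optimal end point $y_\lambda(x)$ from $x\in Q$ solves
\[
y+\tfrac\lambda2D\varphi(y)=x/2 .
\]
For each $j$, the map $y\mapsto y+\frac\lambda2\epsilon_jD\varphi_j(y)$ is a diffeomorphism of $\R^d$ that fixes the complement of the $j$-th cell. Hence $y_\lambda(x)$ lies in the cell of $x/2$, and it depends only on $x$, $\lambda$ and the sign of that cell. From $x\notin Q$ the optimal path is the one for $g_0$, and it ends outside $Q'$.

Under $\rho_0$, the point $y_\lambda$ has density $\det(2I+\lambda D^2\varphi)\ge1$ on $Q'$. Therefore $\Theta(\lambda):=\int\varphi(y_\lambda)\dd\rho_0$ satisfies
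\[
-\Theta'(\lambda)=\int\big[D\varphi\cdot(2I+\lambda D^2\varphi)^{-1}D\varphi\big](y_\lambda)\dd\rho_0\ge\frac13\int_{Q'}|D\varphi|^2\dd y\ge c .
\]
The equilibrium value $\lambda^*=\ip{\varphi}{\rho(1)}$ solves $\lambda^*=\Theta(\lambda^*)$. For the output $\pi$, take $\lambda=\ip{\varphi}{\pi_1}$. Since $\varphi$ is $1$-Lipschitz,
\begin{equation}\label{theta}
|\Theta(\lambda)-\lambda|\le|\Theta(\lambda)-\Theta(\lambda^*)|+|\lambda^*-\lambda|\le C|\Theta(\lambda)-\Theta(\lambda^*)|\le C\err(\pi).
\end{equation}

Whenever the algorithm uses a point $x$, reveal the signs of the open cells that contain $x$ and $x/2$. At most $2N$ signs are revealed, and they determine all the answers as well as $\lambda$. Condition on these signs and on the internal randomness of the algorithm. At least $m^d/2$ signs remain, and they are independent and uniform.

Now $\Theta(\lambda)$ is a sum of contributions of the cells. The $j$-th contribution depends only on $\lambda$ and $\epsilon_j$, has sign $\epsilon_j$, and has modulus at least $\int\varphi_j\dd y=ch^{d+1}$. So the conditional variance of $\Theta(\lambda)-\lambda$ is at least $cm^dh^{2d+2}\ge cN^{-1-2/d}$. By \eqref{theta}, the required bound holds on average over the signs, and hence for one choice of them.\qed

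\subsection{Proof of Theorem \ref{thm:lower}(b)}
We use games with a planar shock, whose error detects the discrepancy of $\rho_0^N$ on half-spaces. The exponent is that of Alexander's discrepancy theorem \cite{Ale}. We prove the weighted version that we need.

\emph{Step 1: the games.} Let $\chi(z)=\max\{-1,\min\{1,z\}\}$. For a unit vector $\theta$ and $a\in\R$, put $\Psi(a)=\int\sgn(x\cdot\theta-a)\dd\rho_0$, and define $\Psi_N$ likewise from $\rho_0^N$. Both functions are nonincreasing. The density of $x\cdot\theta$ under $\rho_0$ is at most $\sqrt d$, so $\Psi$ is $2\sqrt d$-Lipschitz. Set
\[
g(x,\mu)=-\int_0^{x\cdot\theta}\chi(z-a)\dd z+\lambda(\mu)\,x\cdot\theta,\qquad\lambda(\mu)=\chi\Big(\int y\cdot\theta\dd(\mu-\rho_0)(y)-\Psi(a)\Big).
\]
Then \eqref{R} holds with $K=2$, and \eqref{M} holds because $\chi$ is nondecreasing.

For a given value $\lambda$, the optimal velocities from $x$ are the vectors $v\theta$ with $v-\chi(x\cdot\theta+v-a)+\lambda=0$. That is,
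\[
v=\sgn(x\cdot\theta-a-\lambda)-\lambda,
\]
where the sign may take any value in $[-1,1]$ when its argument vanishes. The equilibrium from $\rho_0$ has $\lambda=0$. The best response to $\lambda$ shifts the terminal mean in the direction $\theta$ by $-\lambda+\Psi(a+\lambda)-\Psi(a)$. Hence $\err(\pi)\ge|\lambda(\pi_1)|$.

\emph{Step 2: reduction to discrepancy.} Let $\varsigma=\rho_0^N-\rho_0$ and $e=\int x\cdot\theta\dd\varsigma$. If $\pi$ solves \eqref{scheme}, then $\lambda_a:=\lambda(\pi_1)$ satisfies
\begin{equation}\label{fp}
\lambda_a=\chi\big(e-\lambda_a+\Psi_N^*-\Psi(a)\big),
\end{equation}
where $\Psi_N^*$ lies between the one-sided limits of $\Psi_N$ at $a+\lambda_a$. This relation determines $\lambda_a$ uniquely, by monotonicity. It is a closed relation, so $\lambda_a$ is continuous in $(\theta,a,\rho_0^N)$.

Put $A=e+\Psi_N-\Psi$ and $C_*=2\sqrt d+2$, so that $|A|\le C_*$. Suppose that $A(a')>C_*t$ for some $t>0$, which forces $t<1$. Let $a=a'-t$. If $\lambda_a<t$, then $\Psi_N^*\ge\Psi_N(a')$, and the argument of $\chi$ in \eqref{fp} is at least $A(a')-t-2\sqrt d\,t>t$. This is a contradiction, so $\lambda_{a'-t}\ge t$. In the same way, $A(a')<-C_*t$ implies $\lambda_{a'+t}\le-t$. With $R=2\sqrt d$, comparing the measures of level sets gives
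\[
\int_{-R-1}^{R+1}\lambda_a^2\dd a\ge C_*^{-2}\int_{-R}^RA^2\dd a\ge\frac1{4C_*^2}\int_\R(\Psi_N-\Psi)^2\dd a .
\]
The last inequality uses that $\Psi_N-\Psi$ vanishes for $|a|>R/2$, so that $Re^2\le\int_{-R}^RA^2\dd a$.

\emph{Step 3: the discrepancy.} The derivative of $\Psi_N-\Psi$ is $-2$ times the image of $\varsigma$ under $x\mapsto x\cdot\theta$. Plancherel's theorem and polar coordinates give
\[
\int_{\mathbb S^{d-1}}\int_\R(\Psi_N-\Psi)^2\dd a\dd\theta=c\int_{\R^d}|\widehat\varsigma(\xi)|^2|\xi|^{-d-1}\dd\xi=c\,\|\varsigma\|^2_{\dot H^{-(d+1)/2}}.
\]
Let $\psi$ be the sum of those functions $h^{-1}\varphi_j(\cdot/2)$ that vanish at all atoms of $\rho_0^N$. There are at least $m^d/2$ of them, so $|\ip{\psi}{\varsigma}|\ge c$. Also $\|\psi\|^2_{\dot H^{(d+1)/2}}\le\|\psi\|_{L^2}\|\psi\|_{\dot H^{d+1}}\le Ch^{-d-1}$. By duality, the displayed integral is at least $ch^{d+1}\ge cN^{-1-1/d}$.

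Thus, for every realization of $\rho_0^N$, the average of $\lambda_a^2$ over $\theta$ and $|a|\le R+1$ is at least $cN^{-1-1/d}$. By Fubini's theorem, some fixed pair $(\theta,a)$ has $\E\lambda_a^2\ge cN^{-1-1/d}$.\qed

\subsection{Proof of Theorem \ref{thm:lower}(c)}
As in the example of \cite{AL}, we use a Lipschitz functional that recognizes measures with few atoms. Let $\nu$ be uniform on $Q'$, and set
\[
\delta=\frac h2\int\phi\dd x\le1,\qquad\Phi(\mu)=\min\Big\{\delta,\ \sum_j|\ip{\varphi_j}{\mu-\nu}|\Big\}.
\]
Then $\Phi(\nu)=0$. If $\mu$ has at most $N$ atoms, then at least $m^d/2$ open cells contain none of them, and each such cell contributes $2\delta/m^d$. So $\Phi(\mu)=\delta$.

Choose $\varphi\in C_c^\infty(U)$ with $\varphi(x)=x_1$ on $[-1,1]^d$. Let $\kappa=(\|D\varphi\|_\infty+\|D^2\varphi\|_\infty)^{-1}\le1$ and
\[
g(x,\mu)=g_0(x)+\kappa\Phi(\mu)\varphi(x).
\]
The sum in $\Phi$ is the maximum of $\ip{\sum_j\epsilon_j\varphi_j}{\mu-\nu}$ over all signs. These test functions are $1$-Lipschitz and supported in $U$. In particular \eqref{R} holds with $K$ independent of $N$. The cost $g$ is also bounded below and convex in $x$.

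To verify \eqref{D}, let $Z=X-Y$ and $X_t=Y+tZ$. By the same description of $\Phi$, the function $t\mapsto\Phi(\mathcal L_{X_t})$ is Lipschitz, and its derivative has modulus at most $\E[\mathbf 1_U(X_t)|Z|]$ for a.e.\ $t$. The Cauchy--Schwarz inequality then gives
\[
\frac{\mathrm d}{\mathrm dt}\,\E\big[D_xg(X_t,\mathcal L_{X_t})\cdot Z\big]\ge\big(1-\kappa\|D^2\varphi\|_\infty-\kappa\|D\varphi\|_\infty\big)\,\E\big[\mathbf 1_U(X_t)|Z|^2\big]=0 .
\]
Integrating over $[0,1]$ proves \eqref{D}.

In equilibrium, the terminal position $X$ solves $X+D_xg(X,\mathcal L_X)=X_0$, where $X_0$ has law $\rho_0$. By \eqref{D} this equation has at most one solution, and $X=X_0/2$ is one. Hence $\rho(1)=\nu$.

On measures with at most $N$ atoms, $g$ equals the cost $g_0+\kappa\delta\varphi$, which is convex and independent of the measure. For this cost the optimal end point from $x\in Q$ is $(x-\kappa\delta e_1)/2$. The resulting terminal distribution is a translate of $\nu$, at $\W$-distance $\kappa\delta/2\ge cN^{-1/d}$ from it. This proves both assertions.\qed

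\appendix
\section{Proof of Lemma \ref{lem:basic}}\label{app}

(i) Differentiation gives
\[
DJ^\tau(\gamma,\eta)[\zeta]=\int_0^T\big[a_\gamma(t)\cdot\zeta(t^+)+D_vL(\gamma(t^+),\dot\gamma(t))\cdot\dot\zeta(t)\big]\dd t+D_xg(\gamma(T),\eta_T)\cdot\zeta(T).
\]
This is Lipschitz in $\gamma$ by \eqref{L}, \eqref{R} and $\|\zeta\|_\infty\le\sqrt{1+T}\,\|\zeta\|$. Inserting $\zeta(t^+)=\zeta(0)+\int_0^{t^+}\dot\zeta$ and using Fubini's theorem gives the stated formula.

(ii) Minimizers exist by the direct method, and $q_\gamma=0$ by (i). It follows that $|D_vL(\gamma(t^+),\dot\gamma(t))|\le K_0$, and strong convexity gives $|\dot\gamma|\le K(K_0+K)=V$. For $\tau>0$, strict convexity and Jensen's inequality force $\dot\gamma$ to be constant between the nodes. The function $y\mapsto J^\tau(\gamma+y,\eta)$ is $K_0$-Lipschitz. Its gradient is $K_0$-Lipschitz and equals $p_\gamma$ at $y=0$. This yields \eqref{super}, the Lipschitz bound and the semiconcavity. Under \eqref{I2}, $J^\tau(\cdot,\eta)$ is convex, and hence so is $u^\tau_\eta$.

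(iii) Let $\zeta=\gamma-\gamma'$. Subtracting the definitions of $q_\gamma$ and $q_{\gamma'}$ and using strong convexity, we get
\[
K^{-1}|\dot\zeta(t)|\le K|\zeta(t^+)|+|p_\gamma-p_{\gamma'}|+|q_\gamma(t)-q_{\gamma'}(t)|+\int_0^{t^-}\big(2K|\zeta(r^+)|+K|\dot\zeta(r)|\big)\dd r .
\]
Here $|\zeta(t^+)|\le|\zeta(0)|+\int_0^t|\dot\zeta|+\tau|\dot\zeta(t)|$, and $|\zeta(r^+)|\le|\zeta(0)|+\int_0^t|\dot\zeta|$ for $r\le t^-$. The term $K\tau|\dot\zeta(t)|$ is absorbed on the left. Gr\"onwall's lemma concludes, with a constant that depends only on $K$ and $T$.

(iv) Integrate \eqref{M} in time. For the bounds, note that $F(\cdot,\mu)-F(\cdot,\nu)$ is $K\W(\mu,\nu)$-Lipschitz and vanishes at $0$.

(v) For $\gamma\in\Gamma$ we have $|\gamma(t^+)-\gamma(t)|\le V\tau$, and also $\W(\eta_{t^+},\eta_t)\le V\tau$. Thus $|\Delta(\gamma)|\lesssim\tau$. In the formula displayed in (i), passing from time-step $\tau$ to time-step $0$ changes $a_\gamma$ and the term $D_vL$ by at most $3KV\tau$ each. Moreover, $|a_\gamma|\le2K$ and $\int_0^T|\zeta(t^+)-\zeta(t)|\dd t\le\tau\int_0^T|\dot\zeta|$. So $\|D\Delta(\gamma)\|\lesssim\tau$ on the convex set $\Gamma$.

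(vi) We follow the usual fixed point argument, as in \cite{CC}. On the compact set $\Gamma\times\cP(\Gamma)$, the functional $J^\tau$ is lower semicontinuous. By (ii) and (iv), $u^\tau_\eta(x)$ is continuous in $(x,\eta)$. The nonempty compact sets of minimizers therefore have a closed graph in $(x,\eta)$, and they admit a Borel selection. To each $\eta$ with $\eta_0=\mu$, associate the set of all $\pi\in\cP(\Gamma)$ with $\pi_0=\mu$ and $\ip{J^\tau(\cdot,\eta)}{\pi}\le\ip{u^\tau_\eta}{\mu}$. This correspondence has nonempty convex values and a closed graph. The Kakutani--Fan--Glicksberg theorem provides a fixed point, whose gap is zero.\qed

\end{document}
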